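# Robustness of the k-means SDP to Random Moves: Only k²/2 Pairs Matter

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Peng–Wei relaxation of k-means when all $N$ points are moved at random, through any distance and with any correlations. We assume only that each single pair has its distance distorted with probability at most $p$, together with a second moment bound. We show that the objective is preserved in support norm except with probability $O(kp)$. It is preserved to small relative error at every feasible matrix simultaneously, except with probability about $k^2p/2$. Both bounds are attained, and neither depends on $N$. For Gaussian projections we obtain the sharp target dimension $(8+o(1))\epsilon^{-2}\ln k$. This improves the bound $O(\epsilon^{-2}k)$ available for the SDP, and also the bound $O(\epsilon^{-2}\log(k/\epsilon))$ for k-means itself.

## 1 Introduction

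The k-means problem asks for a partition of $N$ points into $k$ groups with the least total squared distance to the group means. Peng and Wei [PW07] relaxed it to a semidefinite program (SDP). Mixon, Villar and Ward [MVW16], following Guédon and Vershynin [GV16], analyzed this SDP on subgaussian mixtures through a support norm $\mathcal F$, which records the largest change in the objective over all feasible matrices.

Chen [Che16] used this norm to study what happens when $\epsilon_0N$ points are each moved by at most $R_0$. That paper calls the moves adversarial in some places and random in others. Its argument does not distinguish the two, since it charges every move its worst case and adds up the charges.

So what does randomness buy? Suppose that every point moves, with no bound on the distance, but any given pair is unlikely to have its distance changed by much. How unlikely must this be for the SDP not to notice?

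A union bound asks for failure probability $p\ll N^{-2}$ per pair. For larger $p$ there can be many distorted pairs, and the SDP, which is solved after the move, can seek them out. We show that the true threshold is $p\asymp1/k$ for the norm $\mathcal F$ and $p\asymp1/k^2$ for relative error.

The best known move of this kind is a random projection to $d$ dimensions. Boutsidis, Zouzias and Drineas [BZD10] showed that $d=O(k/\epsilon^2)$ loses a factor of at most $2+\epsilon$ for k-means. Cohen et al. [CEM+15] improved the factor to $1+\epsilon$, and obtained $9+\epsilon$ with $d=O(\epsilon^{-2}\log k)$. After that, Becchetti et al. [BBC+19] reached $1+\epsilon$ with $d=O_\epsilon(\log k+\log\log N)$, and Makarychev, Makarychev and Razenshteyn [MMR19] showed that $d=O(\epsilon^{-2}\log(k/\epsilon))$ preserves the cost of every partition.

The logarithmic bounds do not cover the SDP, whose feasible matrices need not be averages of partitions. In particular, the proof in [MMR19] treats one cluster at a time and relocates its center by Kirszbraun's theorem. The best bound we know of for the SDP is $O(k/\epsilon^2)$, which follows from the result of [CEM+15] for all rank-$k$ projections.

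We prove that, up to an error that vanishes with $k$, the Johnson–Lindenstrauss union bound for $k$ points holds for the whole SDP. The argument has three parts:

- the SDP value controls the cost of covering the data by about $k$ anchor points;
- pairs that are long compared with their distances to the anchors behave like pairs of anchors, of which there are about $k^2/2$;
- all other pairs together behave like $O(k)$ pairs, because a feasible $X$ has unit row sums and $\|X\|_F^2\le k$.

Comparing with a fixed set of centers whose mutual distances are preserved is an idea from [CEM+15, MMR19], and [MMR19] also assumes only pairwise guarantees. Our anchors adapt the radii and greedy selection of Mettu and Plaxton [MP03].

## 2 Preliminary: The Peng–Wei Program and Random Moves

Fix points $x_1,\dots,x_N\in\mathbb R^m$ and an integer $k\ge2$. Put $t_{ij}=\|x_i-x_j\|$ and $D_{ij}=t_{ij}^2$. Define

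$$\mathcal S_k=\{X:\ X1=1,\ X\ge0,\ X\succeq0,\ \mathrm{Tr}(X)\le k\},\qquad \mathcal F(M)=\max_{X\in\mathcal S_k}|\mathrm{Tr}(MX)|.$$

The Peng–Wei SDP minimizes $\mathrm{Tr}(DX)$ over the matrices in $\mathcal S_k$ of trace exactly $k$, and $X_D$ denotes a minimizer. Allowing smaller traces only strengthens our upper bounds. We write $V=\min_{X\in\mathcal S_k}\mathrm{Tr}(DX)$.

A partition into $k$ clusters gives the feasible matrix $X=\sum_a1_a1_a^T/n_a$, and then $\mathrm{Tr}(DX)$ is twice its k-means cost. For $X\in\mathcal S_k$ we use the seminorm $\|f\|_X=(\sum_{ij}X_{ij}f_{ij}^2)^{1/2}$, so that $\mathrm{Tr}(DX)=\|t\|_X^2$. The letters $c,C$ denote positive universal constants that may change from line to line.

**Proposition 2.1.** *Every $X\in\mathcal S_k$ has $\|X\|_F^2\le k$. For any vector $u$ and matrix $M$,*

$$\sum_{ij}X_{ij}(u_i+u_j+M_{ij})\le2\sum_iu_i+\sqrt k\,\|M\|_F.$$

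*Proof.* Since $X$ is stochastic and positive semidefinite, its eigenvalues lie in $[0,1]$, so $\|X\|_F^2\le\mathrm{Tr}(X)$. The inequality follows from the row sums and Cauchy–Schwarz. □

A *random move* is any random list $x_1',\dots,x_N'$ of points in a Euclidean space such that $x_i'=x_j'$ whenever $x_i=x_j$. Its law may depend on the data, and no independence is assumed. Define $t'$ and $D'$ from the moved points, and put $Z_{ij}=D'_{ij}/D_{ij}$, with $Z_{ij}=1$ if $D_{ij}=0$. We call the move *$(\epsilon,p)$-faithful* if the excesses $e_{ij}=(|Z_{ij}-1|-\epsilon)_+$ satisfy

$$\mathbb P(e_{ij}>0)\le p\quad\text{and}\quad\mathbb E\,e_{ij}^2\le p\qquad\text{for all }i,j.\tag{1}$$

The second condition excludes rare but enormous stretching. It follows from the first when $Z_{ij}\le2$.

A *Gaussian projection* is the move $x_i'=Gx_i$, where $G$ is $d\times m$ with independent $\mathcal N(0,1/d)$ entries. Each $Z_{ij}$ with $D_{ij}>0$ then has the law of $Z=\chi_d^2/d$. Put $\psi(z)=z-1-\ln z$.

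**Proposition 2.2.** *The following hold for all $d\ge1$.*

*(i) We have $\mathbb P(Z<z)\le e^{-d\psi(z)/2}$ for $z<1$, and $\mathbb P(Z>z)\le e^{-d\psi(z)/2}$ for $z>1$. Also $\mathbb P(\sqrt d\,|Z-1|>y)\le2e^{-cy}$ for $y\geq 0$, and both $\mathbb P(Z<1)$ and $\mathbb P(Z>1)$ are at least $c$.*

*(ii) For $0<z<1$ and $w=\sqrt{d\psi(z)}$, we have $\mathbb P(Z<z)\ge c\int_w^\infty e^{-y^2/2}\,dy$.*

*Proof.* Part (i) is standard. For (ii), Stirling's formula shows that the density of $Z$ is at least $c\sqrt d\,z^{-1}e^{-w^2/2}$. Since $\psi(z)\ge(1-z)^2/2$ on $(0,1)$, we have $|w'(z)|=d(1-z)/(2zw)\le\sqrt d/z$. Now change variables from $z$ to $w$. □

For lower bounds we use Poisson approximation.

**Proposition 2.3** ([AGG89, Theorem 1])**.** *Let $(E_\alpha)$ be finitely many events. Suppose each $E_\alpha$ is independent of the family $(E_\beta)_{\beta\notin B_\alpha}$, where $\alpha\in B_\alpha$. Then the probability that no event occurs differs from $\exp(-\sum_\alpha\mathbb P(E_\alpha))$ by at most*

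$$\sum_\alpha\sum_{\beta\in B_\alpha}\mathbb P(E_\alpha)\mathbb P(E_\beta)+\sum_\alpha\sum_{\beta\in B_\alpha\setminus\{\alpha\}}\mathbb P(E_\alpha\cap E_\beta).$$

## 3 Robustness of the SDP to Random Moves

We first treat arbitrary random moves, then sharpen the result for Gaussian projections, and finally return to mixtures.

**Step 1: Arbitrary random moves.**

**Theorem 3.1.** *Let $\epsilon\in[0,1]$ and $\gamma\in(0,1]$. For any data and any $(\epsilon,p)$-faithful move:*

*(a) Except with probability $C\gamma^{-6}kp$, we have $\mathcal F(D'-D)\le(\epsilon+\gamma)\mathcal F(D)$.*

*(b) Except with probability $\frac{k^2p}{2}\big(1+C\gamma^{-2}k^{-1/3}\big)^3$, we have*

$$|\mathrm{Tr}(D'X)-\mathrm{Tr}(DX)|\le(\epsilon+\gamma)\,\mathrm{Tr}(DX)\qquad\text{for all }X\in\mathcal S_k.$$

*Conversely, if $\epsilon+\gamma<1$, there are examples in which the conclusion of (a) fails with probability at least $\min\{1,kp\}$, and examples in which that of (b) fails with probability at least $\min\{1,k^2p/2\}$.*

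The proof rests on two lemmas. Neither the lemmas nor the proof use any geometry beyond the triangle inequality, so (a) and (b) also hold for moves between arbitrary metric spaces.

Given a nonempty set $A\subseteq[N]$ of *anchors*, let $c(i)$ be an anchor nearest to $x_i$, and put

$$r_i=t_{i\,c(i)},\qquad W=\sum_ir_i^2.$$

**Lemma 3.2.** *For every $\delta\in(0,1]$ there is a set of anchors with $|A|\le(1+\delta)k$ and $W\le12V/\delta$.*

*Proof.* Let $X\in\mathcal S_k$ attain $V$, and fix $s>0$. For each $i$ choose $\rho_i>0$ so that the vector $f_i(j)=(\rho_i-t_{ij})_+$ has $\|f_i\|^2=s$. Averaging the inequality $\rho_i\le t_{ij}+f_i(j)$ over $j$ with weights $X_{ij}$ gives

$$\rho_i\le\Big(\sum_jX_{ij}D_{ij}\Big)^{1/2}+\sqrt s\,\Big(\sum_jX_{ij}^2\Big)^{1/2}.$$

By Proposition 2.1, $\|\rho\|\le\sqrt V+\sqrt{sk}$.

Go through the indices in order of increasing $\rho_i$, and add $i$ to $A$ unless $t_{ia}<\rho_i+\rho_a$ for some $a$ already in $A$. Then $r_i\le2\rho_i$ for all $i$, so

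$$W\le4\big(\sqrt V+\sqrt{sk}\big)^2.$$

Distinct anchors satisfy $t_{ab}\ge\rho_a+\rho_b$, so the vectors $f_a$, $a\in A$, have disjoint supports. We claim that

$$\sum_{a\in A}(f_a(i)-f_a(j))^2\le D_{ij}.$$

At most two terms are nonzero. If only one is, the claim holds because $f_a$ is 1-Lipschitz. If two are, then $f_a(i)>0$ and $f_b(j)>0$ for some $a\ne b$, and $f_a(i)+f_b(j)\le t_{ab}-t_{ai}-t_{bj}\le t_{ij}$. This proves the claim.

Multiply the claim by $X_{ij}$ and sum. Since the vectors $f_a/\sqrt s$ are orthonormal,

$$V\ge2\sum_{a\in A}(s-f_a^TXf_a)\ge2s(|A|-k).$$

If $V>0$, take $s=V/(2\delta k)$. Then $|A|\le(1+\delta)k$ and $W\le4V(1+(2\delta)^{-1/2})^2\le12V/\delta$. If $V=0$, then $|A|\le k$ and $W\le4sk$ for every $s$. There are finitely many possible sets $A$, so $W=0$ for small $s$. □

Fix anchors and $\eta\in(0,1/4]$. Within a pair $(i,j)$, we say that $i$ is *replaced* if $r_i\le\eta t_{ij}$. Put $i^*=c(i)$ in that case and $i^*=i$ otherwise, and define $j^*$ in the same way. For any array $f$, write $f^*_{ij}=f_{i^*j^*}$. These choices depend only on the original data, and

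$$|t^*_{ij}-t_{ij}|\le2\eta\,t_{ij}.\tag{2}$$

**Lemma 3.3.** *Let $e_{ij}=e_{ji}\ge0$ be any random variables satisfying (1), with $e_{ii}=0$, and let $\tau>0$. Except with probability*

$$\binom{|A|}2p+\frac{16|A|p}{\eta^2\tau}+\frac{4kp}{\eta^4\tau^2},$$

*we have $\sum_ir_i^2e_{i\,c(i)}\le\eta^2\tau W$ and*

$$\sum_{ij}X_{ij}D^*_{ij}e^*_{ij}\le\tau W\qquad\text{for all }X\in\mathcal S_k.$$

*Proof.* Except with probability $\binom{|A|}2p$, we have $e_{ab}=0$ for all anchors $a,b$. Assume this, and put

$$u_i=4\eta^{-2}r_i^2\sum_{a\in A}e_{ia},\qquad M_{ij}=\eta^{-2}r_ir_je_{ij}.$$

There are three kinds of pairs.

*Both replaced.* Then $e^*_{ij}=0$.

*One replaced.* Say $j$ is replaced and $i$ is not. Then $t^*_{ij}\le2t_{ij}<2r_i/\eta$ and $j^*\in A$, so $D^*_{ij}e^*_{ij}\le u_i$.

*Neither replaced.* Then $D_{ij}<\eta^{-2}r_ir_j$, so $D^*_{ij}e^*_{ij}\le M_{ij}$.

By Proposition 2.1, the sum in the lemma is at most $2\sum_iu_i+\sqrt k\|M\|_F$, which does not involve $X$. If $W=0$, this bound is zero. Otherwise, note that (1) and Cauchy–Schwarz give $\mathbb Ee_{ij}\le p$. Hence

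$$\mathbb E\Big[2\sum_iu_i\Big]\le8\eta^{-2}|A|pW,\qquad\mathbb E\big[k\|M\|_F^2\big]\le\eta^{-4}kpW^2.$$

By Markov's inequality, both $2\sum_iu_i$ and $\sqrt k\|M\|_F$ are at most $\tau W/2$ outside an event of the stated probability. The remaining conclusion follows from $r_i^2e_{i\,c(i)}\le\eta^2u_i$. □

We apply Lemma 3.3 with two choices of anchors.

*One anchor.* Let $A=\{a\}$, where $a$ minimizes $\sum_iD_{ia}$, and let $\tau=\eta$. Then $W\le\mathrm{Tr}(D11^T/N)\le\mathcal F(D)$. So $\tau W\le\eta\mathcal F(D)$, and the exceptional probability is at most $20\eta^{-6}kp$.

*About $k$ anchors.* Put $\kappa=\eta^{-2}k^{-1/3}$ and $\delta=\min\{1,\kappa\}$. Take $A$ from Lemma 3.2 and $\tau=\eta\delta/12$. Then $\tau W\le\eta V$. Since $\eta^{-6}k=\kappa^3k^2$, the exceptional probability is at most

$$(1+\delta)^2\frac{k^2p}2+\frac{Ckp}{\eta^6\delta^2}\le\frac{k^2p}2(1+C\kappa)^3.\tag{3}$$

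**Proof of Theorem 3.1:**

Use one anchor for (a) and about $k$ anchors for (b), and work on the event of Lemma 3.3. Fix $X\in\mathcal S_k$. Put $B=\mathcal F(D)$ for (a) and $B=\mathrm{Tr}(DX)$ for (b). In both cases $\|t\|_X^2\le B$ and $\tau W\le\eta B$.

If $i$ is replaced in the pair $(i,j)$, then

$$t'_{i\,c(i)}\le r_i\sqrt{2+e_{i\,c(i)}}\le\sqrt2\,\eta t_{ij}+r_i\sqrt{e_{i\,c(i)}}.$$

The triangle inequality among the moved points therefore gives

$$\|t'-t'^*\|_X\le2\sqrt2\,\eta\|t\|_X+2\Big(\sum_ir_i^2e_{i\,c(i)}\Big)^{1/2}\le4\eta\sqrt B.$$

By (2), $\|t^*-t\|_X\le2\eta\sqrt B$. By the definition of the excesses and Lemma 3.3,

$$\big|\,\|t'^*\|_X^2-\|t^*\|_X^2\big|\le\epsilon\|t^*\|_X^2+\eta B.$$

These three bounds show that $\|t^*\|_X$, $\|t'^*\|_X$ and $\|t'\|_X$ are all at most $C\sqrt B$, and hence that

$$\big|\,\|t'\|_X^2-\|t\|_X^2\big|\le\epsilon\|t\|_X^2+C\eta B\le(\epsilon+C\eta)B.$$

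Taking $\eta$ to be a small constant multiple of $\gamma$ proves (a) and (b).

For the converse, let the data be orthonormal vectors. Collapsing a group of them onto one of its members changes only the distances inside the group, and all excesses are at most 1.

For (a), let $N=nk$. With probability $\min\{1,kp\}$, split the points uniformly at random into $k$ groups of size $n$ and collapse each group. Otherwise do nothing. A given pair is distorted with probability at most $kp\frac{n-1}{N-1}\le p$. When the collapse happens, the partition into these groups has $\mathrm{Tr}(D'X)=0$ and $\mathrm{Tr}(DX)=2(N-k)$, whereas $\mathcal F(D)=2(N-1)$. For large $n$ this violates (a).

For (b), let $N=k+1$. With probability $\min\{1,\binom{k+1}2p\}$, collapse a uniformly random pair. Each pair is distorted with probability at most $p$. The partition that merges the collapsed pair has $\mathrm{Tr}(D'X)=0$ and $\mathrm{Tr}(DX)=2$. □

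**Step 2: Gaussian projections.** Theorem 3.1 pays for the slack $\gamma$ in its failure probability. For projections this would leave a term $\log(1/\epsilon)$ in the dimension. Linearity lets us remove the slack altogether.

**Theorem 3.4.** *Consider a Gaussian projection to $\mathbb R^d$.*

*(a) Let $d\ge100$ and $0\le z_-\le z_+<\infty$, and put $p=\mathbb P(Z\notin[z_-,z_+])$. For any data, except with probability*

$$\frac{k^2p}2+Ck^{-1/16},$$

*we have $z_-\mathrm{Tr}(DX)\le\mathrm{Tr}(D'X)\le z_+\mathrm{Tr}(DX)$ for all $X\in\mathcal S_k$.*

*(b) Let $d\ge1$ and $0<z<1$, and put $p=\mathbb P(Z<z)$. If the data are $k+1$ orthonormal vectors, then with probability at least $1-e^{-k^2p/2}-Ck^{-1/16}$ some pair has $Z_{ij}<z$. The partition merging that pair has $\mathrm{Tr}(D'X)<z\,\mathrm{Tr}(DX)$.*

*Proof of (a).* We may assume that $k$ exceeds a large constant and that $p\le2/k^2$, since otherwise the bound is trivial. Put $\eta=k^{-1/8}$ and $L=C_0\ln k/\sqrt d$. By Proposition 2.2(i), we can choose the constant $C_0\ge1$ so that

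$$\mathbb P(|Z-1|>L)\le k^{-10},\qquad\mathbb E(|Z-1|-L)_+^2\le k^{-10}L^2.\tag{4}$$

*Shrinking the interval.* Move $z_-$ and $z_+$ inward, if necessary, until each tail has probability at least $k^{-3}$. This strengthens the conclusion and changes $k^2p/2$ by at most $1/k$. Now $k^{-3}\le p\le3/k^2$ and

$$1-L\le z_-<1<z_+\le1+L.$$

Since $k^{-3}\le\mathbb P(Z<z_-)\le(ez_-)^{d/2}$ and $d\ge100$, we also have $z_-\ge k^{-0.06}/e$.

Put $\omega=23\eta L$, $J=[z_-+\omega,\,z_+-\omega]$ and $p_1=\mathbb P(Z\notin J)$. We show that $p_1$ is barely larger than $p$. Let $H=2(dL+1)/z_-$. Then $1/H\le\min\{z_-/2,L\}$ and

$$H\omega\le Ck^{0.06-1/8}\ln^2k\le Ck^{-1/16}.$$

Within distance $1/H$ of either endpoint $z_\pm$, the density $f$ of $Z$ satisfies

$$\left|\frac{f'(z)}{f(z)}\right|=\frac{|d(1-z)/2-1|}{z}\le H.$$

So $f$ varies by a factor of at most $e^2$ on each of these two neighborhoods. Comparing the strip of width $\omega$ just inside each endpoint with the strip of width $1/H$ just outside it gives

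$$p_1\le(1+e^2H\omega)p\le(1+Ck^{-1/16})p.$$

In particular $p_1$ is small, so $1\in J$.

*The replaced pairs.* Put $e_{ij}=\operatorname{dist}(Z_{ij},J)/(2L)$. We have

$$\operatorname{dist}(Z,J)\le L\,1_{\{Z\notin J\}}+(|Z-1|-L)_+,$$

so by (4) these variables satisfy (1) with $p_1$ in place of $p$. Apply Lemma 3.3 with about $k$ anchors. Here $\kappa=\delta=k^{-1/12}$, so $W\le12k^{1/12}V$. By (3), the exceptional probability is at most $k^2p/2+Ck^{-1/16}$.

Let $Q=G^TG-I$ and $v_{ij}=x_i-x_j$. For $X\in\mathcal S_k$, write $T=\mathrm{Tr}(DX)\ge V$. On the event of Lemma 3.3, the quantity

$$\Sigma^*=\sum_{ij}X_{ij}\langle v^*_{ij},Qv^*_{ij}\rangle=\sum_{ij}X_{ij}D^*_{ij}(Z^*_{ij}-1)$$

is within $2\eta LV$ of the interval $(J-1)\|t^*\|_X^2$. By (2), $\|t^*\|_X^2$ is within $5\eta T$ of $T$. Since $J-1\subseteq[-L,L]$, we get

$$\operatorname{dist}\big(\Sigma^*,(J-1)T\big)\le7\eta LT.\tag{5}$$

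*Undoing the replacement.* For nonzero vectors $u,v$ put

$$\beta(u,v)=\left(\frac{|\langle u,Qv\rangle|}{\|u\|\|v\|}-L\right)_+,$$

and put $\beta=0$ if either vector is zero. If $u,v$ are unit vectors and $w_\pm=(u\pm v)/2$, then $\langle u,Qv\rangle=\langle w_+,Qw_+\rangle-\langle w_-,Qw_-\rangle$ and $\|w_+\|^2+\|w_-\|^2=1$. So $|\langle u,Qv\rangle|$ is at most a convex combination of two variables distributed as $|Z-1|$. By convexity and (4), $\mathbb E\beta(u,v)^2\le k^{-10}L^2$.

Let $h_i=x_i-x_{c(i)}$ and $\beta_{ij}=\beta(h_i,h_j)$. Let $\beta_i$ be the largest of $\beta(h_i,h_i)$ and the numbers $\beta(h_i,x_{c(i)}-x_a)$, $a\in A$. This maximum has at most $3k$ terms. By Markov's inequality, except with probability $4/k$,

$$\sum_ir_i^2\beta_i^2\le k^{-8}L^2W,\qquad\sum_{ij}r_i^2r_j^2\beta_{ij}^2\le k^{-8}L^2W^2.\tag{6}$$

Fix a pair $(i,j)$ and drop its subscript from $v$ and $t$. Put $g=x_{c(i)}-x_{c(j)}$, and let $b_i,b_j\in\{0,1\}$ indicate which indices are replaced. Then $v=g+h_i-h_j$ and $v^*=g+(1-b_i)h_i-(1-b_j)h_j$, so

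$$\begin{aligned}\langle v,Qv\rangle-\langle v^*,Qv^*\rangle={}&b_i\big(2\langle g,Qh_i\rangle+\langle h_i,Qh_i\rangle\big)+b_j\big(-2\langle g,Qh_j\rangle+\langle h_j,Qh_j\rangle\big)\\&-2\max\{b_i,b_j\}\langle h_i,Qh_j\rangle.\end{aligned}$$

Suppose $b_i=1$, so that $r_i\le\eta t$. Since $c(j)$ is a nearest anchor, $r_j\le t+r_i\le5t/4$, and so $\|g\|\le t+r_i+r_j\le5t/2$. The first bracket is then at most $6tr_i(L+\beta_i)$ in absolute value, and $2r_ir_j\le3\eta t^2$. The case $b_j=1$ is symmetric. In all cases,

$$|\langle v,Qv\rangle-\langle v^*,Qv^*\rangle|\le15\eta Lt^2+6t(r_i\beta_i+r_j\beta_j)+2r_ir_j\beta_{ij}.$$

Multiply by $X_{ij}$ and sum, noting that $\sum_{ij}X_{ij}\langle v_{ij},Qv_{ij}\rangle=\mathrm{Tr}(D'X)-T$. Cauchy–Schwarz, Proposition 2.1 and (6) give

$$|\mathrm{Tr}(D'X)-T-\Sigma^*|\le15\eta LT+12k^{-4}L\sqrt{TW}+2k^{-7/2}LW\le16\eta LT,$$

where the last step uses $W\le12k^{1/12}T$. Together with (5), this puts $\mathrm{Tr}(D'X)$ within $\omega T$ of the interval $JT$, and hence in $[z_-T,z_+T]$. The exceptional events do not depend on $X$. □

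*Proof of (b).* By lowering $z$ if necessary, we may assume that $p\le2k^{-2}\ln k$, since at that value $e^{-k^2p/2}=1/k$. The projected points are independent. So the event $\{Z_{ij}<z\}$ is independent of the events for all pairs disjoint from $\{i,j\}$.

For two pairs sharing an index, the unit difference vectors have a Gram matrix with eigenvalues $3/2$ and $1/2$. Thus $Z_{12}+Z_{13}$ has the law of $\frac32Z'+\frac12Z''$, where $Z',Z''$ are independent copies of $Z$. For $\lambda>0$, Markov's inequality gives

$$\mathbb P(Z_{12}<z,\ Z_{13}<z)\le e^{\lambda dz}\big[(1+3\lambda/2)(1+\lambda/2)\big]^{-d/2}.$$

Take $\lambda=4s/5$ with $s=1/z-1$. The bracket equals $1+1.6s+0.48s^2$, which is at least $(1+s)^{1.6}$ by Taylor's theorem. So the joint probability is at most $e^{-1.6\,d\psi(z)/2}$.

Proposition 2.2(ii) gives $p\ge ce^{-1.03\,d\psi(z)/2}$, so the joint probability is at most $Cp^{1.55}$. The error in Proposition 2.3 is therefore at most $Ck^3p^{1.55}\le Ck^{-1/16}$. Finally, $\binom{k+1}2p\ge k^2p/2$. □

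Say that a move *$\epsilon$-preserves the SDP* if $|\mathrm{Tr}(D'X)-\mathrm{Tr}(DX)|\le\epsilon\,\mathrm{Tr}(DX)$ for all $X\in\mathcal S_k$.

**Corollary 3.5.** *Consider a Gaussian projection to $\mathbb R^d$, and fix $\theta>0$.*

*(a) For all $\epsilon,\zeta\in(0,1/2)$ and any data, if $d\ge C\epsilon^{-2}\ln(k/\zeta)$, then the projection $\epsilon$-preserves the SDP with probability at least $1-\zeta$.*

*(b) Let $k\to\infty$ and $\epsilon\to0$ at any relative rates. If $d\ge(8+\theta)\epsilon^{-2}\ln k$, then for any data the projection $\epsilon$-preserves the SDP with probability tending to 1. If $d\le(8-\theta)\epsilon^{-2}\ln k$, then for some data this probability tends to 0, even when only partitions are considered.*

*(c) Fix $\alpha>1$ and let $k\to\infty$. If $d\ge(4+\theta)\ln k/\psi(1/\alpha)$, then for any data*

$$\mathrm{Tr}(DX_{D'})\le\alpha\,\mathrm{Tr}(DX_D)$$

*with probability tending to 1. If $d\le(4-\theta)\ln k/\psi(1/\alpha)$, then for some data this probability tends to 0. Both statements also hold for optimal k-means partitions in place of SDP minimizers.*

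*Proof.* (a) Since $\mathcal S_k$ grows with $k$, we may apply Theorem 3.4(a) with $\max\{k,\lceil(2C/\zeta)^{16}\rceil\}$ in place of $k$. Take $z_\pm=1\pm\epsilon$, so that $p\le2e^{-cd\epsilon^2}$.

(b) We have $\psi(1\pm\epsilon)=(1+o(1))\epsilon^2/2$. By Proposition 2.2, $k^2\,\mathbb P(|Z-1|>\epsilon)\to0$ in the first case and $k^2\,\mathbb P(Z<1-\epsilon)\to\infty$ in the second. Apply Theorem 3.4.

(c) For the first statement, fix $z\in(1/\alpha,1)$ so close to $1/\alpha$ that $k^2\,\mathbb P(Z<z)\to0$. Theorem 3.4(a), with $z_-=z$ and $z_+$ large, shows that with probability tending to 1,

$$z\,\mathrm{Tr}(DX_{D'})\le\mathrm{Tr}(D'X_{D'})\le\mathrm{Tr}(D'X_D).$$

If $\mathrm{Tr}(DX_D)=0$, the right side vanishes. Otherwise, since $X_D$ does not depend on $G$, the ratio $\mathrm{Tr}(D'X_D)/\mathrm{Tr}(DX_D)$ has mean 1 and variance at most $2/d$. It is therefore at most $\alpha z$ with probability tending to 1.

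For the second statement, fix $z<1/\alpha$ with $d\psi(z)\le(4-\theta/2)\ln k$. Take orthonormal vectors $x_1,\dots,x_k,y$, and let $x_{k+1}=x_1+\sqrt{2z}\,y$. With $k+1$ points and trace $k$, the off-diagonal entries of $X$ sum to 1. Merging any one pair is feasible, so a minimizer puts all of this weight on closest pairs. In particular $\mathrm{Tr}(DX_D)=2z$.

After projection, the pair $(1,k+1)$ has squared distance $2zZ_0$, where $Z_0=\|Gy\|^2$ is independent of $Gx_1,\dots,Gx_k$. We have

$$d\psi(zZ_0)-d\psi(z)=d\big(z(Z_0-1)-\ln Z_0\big),$$

which is $O(\sqrt d)=o(\ln k)$ in probability. Condition on $Z_0$, and apply Proposition 2.2(ii) and Theorem 3.4(b) to $x_1,\dots,x_k$ at the threshold $z\min\{1,Z_0\}$. With probability tending to 1, some pair among these points becomes closer than the pair $(1,k+1)$. Then $\mathrm{Tr}(DX_{D'})\ge2>2\alpha z$.

Both arguments apply unchanged to optimal partitions. □

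Theorem 3.4 also covers dimensions far below $\log k$. For fixed $d\ge100$ we have $\mathbb P(Z<z)\asymp z^{d/2}$ as $z\to0$. So the factor by which the objective can shrink is of order $k^{-4/d}$ in the worst case.

The constraint $X\ge0$ is essential to these results. Take $N>k$ orthonormal points and $d<k$. The orthogonal projector onto the span of $1$ and the $d$ coordinate vectors of the projected data satisfies every other constraint, and it has $\mathrm{Tr}(D'X)=0<\mathrm{Tr}(DX)$.

**Step 3: Partial recovery.** Suppose the data come from a mixture with smallest cluster size $n_{\min}$ and minimal center separation $\Delta_{\min}$. Let $X_R$ be the matrix of the true partition and $R$ the reference matrix of [MVW16]. We use only that $R$ takes one common value within clusters and exceeds it by at least $\Delta_{\min}^2/2$ between clusters. Write $\tilde M=\Pi M\Pi$, where $\Pi=I-11^T/N$.

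**Corollary 3.6.** *Suppose a random move $\epsilon$-preserves the SDP, where $0<\epsilon\le1/2$. An adversary who sees the outcome then moves $\epsilon_0N$ of the points $x_i'$ by at most $R_0$ each, producing squared distances $D''$. Then*

$$\|X_{D''}-X_R\|_F^2\le\frac4{n_{\min}\Delta_{\min}^2}\left(2\mathcal F(\tilde D-\tilde R)+7\epsilon\,\mathrm{Tr}(DX_R)+\frac{24\,\epsilon_0NR_0^2}\epsilon\right).$$

Only matrices of trace $k$ enter the first term, so it may be read as the quantity that [MVW16] bounds for unmoved subgaussian data. The moved data need not be a subgaussian mixture.

*Proof.* If $P'$ has columns $x_i'$, then $\mathrm{Tr}(D'X)=2\|P'(I-X)^{1/2}\|_F^2$. So the adversary changes $\mathrm{Tr}(D'X)^{1/2}$ by at most $\mu=R_0\sqrt{2\epsilon_0N}$ for every feasible $X$. For $Y=X_{D''}$, optimality gives $\mathrm{Tr}(D'Y)^{1/2}\le\mathrm{Tr}(D'X_R)^{1/2}+2\mu$. Hence

$$\mathrm{Tr}(DY)\le\frac{(1+\epsilon)^2\,\mathrm{Tr}(DX_R)+4(1+1/\epsilon)\mu^2}{1-\epsilon}\le(1+7\epsilon)\mathrm{Tr}(DX_R)+\frac{12\mu^2}\epsilon.$$

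The rest follows [MVW16]. Let $S$ be the sum of $Y_{ij}$ over ordered pairs in different clusters. Then

$$\|Y-X_R\|_F^2\le2k-2\mathrm{Tr}(YX_R)\le\frac{2S}{n_{\min}}\le\frac{4\,\mathrm{Tr}(R(Y-X_R))}{n_{\min}\Delta_{\min}^2}.$$

Since $(Y-X_R)1=0$, we have $\mathrm{Tr}(R(Y-X_R))\le\mathrm{Tr}(D(Y-X_R))+2\mathcal F(\tilde D-\tilde R)$. Combining these bounds proves the corollary. □

## 4 Conclusion and Future Research

The Peng–Wei SDP reads $\binom N2$ distances, but against random moves it is as stable as about $k^2/2$ of them, or $O(k)$ of them when the error is measured in $\mathcal F$. For Gaussian projections, relaxing k-means to the SDP costs nothing in the leading constant of the target dimension, and $k+1$ points already form a worst case.

Two questions remain open. Our proof of Theorem 3.4(a) uses $d\ge100$ to keep $z_-$ from being too small, and we do not know whether the statement holds down to $d=1$. We also do not know the best dependence on the slack $\gamma$ in Theorem 3.1.
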